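# Non-Active Exploration Simulates Every Adaptive Experiment on Stable Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares active and non-active exploration for nonlinear system identification. Musavi, Guo, Dullerud and Li showed that i.i.d. inputs suffice to identify fully observed, linearly parameterized systems with real-analytic features. We prove that, for stable analytic systems with Gaussian sensor noise, i.i.d. inputs are optimal up to a constant factor for every learning task. A single trajectory of $O(T)$ random inputs can simulate any adaptive experiment of length $T$. The system may have a hidden state, process noise and a nonlinear parameterization. No identifiability, observability or persistent excitation is assumed. We also determine exactly how much smoothness is needed: the result holds throughout a Denjoy–Carleman class if and only if the class is quasianalytic. In every other such class, feedback can outperform all open-loop designs by an unbounded factor.

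**Index Terms.** System identification, non-asymptotic analysis, experiment design, quasianalytic functions.

## I. Introduction

Finite sample guarantees under i.i.d. inputs are available for linear systems [1], [2] and bilinear systems [3]. For linearly parameterized nonlinear (LPN) systems
$$x_{t+1}=\Theta_*\phi(x_t,u_t)+w_t,$$
such non-active exploration can fail, and this has motivated active methods [4], [5]. Musavi, Guo, Dullerud and Li [6] asked how far non-active exploration reaches. They proved that it succeeds for real-analytic features and can fail for infinitely differentiable ones. They left nonlinear parameterizations, output feedback and Gaussian noise open.

In these wider settings, a $1/\sqrt T$ parameter rate is too much to expect. Realizations are not unique, the Fisher information degenerates, and different quantities are learned at different rates. These are also the situations in which adaptive inputs might improve the rate itself. We therefore ask:

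*Q: is there any task on which active exploration saves more than a constant factor of samples?*

**Contributions.** We answer this question through four results.

- For stable analytic state-space systems with Gaussian sensor noise, the information that any policy gathers per step is bounded by finitely many moments of the non-active experiment (Theorem 1). These moments can be estimated from one trajectory (Theorem 2).
- From $N\ge CT$ non-active samples, one can simulate any adaptive experiment of length $T$ to within Rényi divergence $CT/N$ (Theorem 3). So the answer to Q is no. Moreover, one non-active estimator attains the active minimax rate of every functional simultaneously.
- For fully observed systems with Gaussian noise and a bounded unknown nonlinearity, the same conclusions hold without contraction (Theorem 4).
- We characterize the Denjoy–Carleman classes and the input distributions for which the answer is always no (Theorem 5).

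**Related Work.** The closest work is [6]. Its bounds require full observation and linear parameterization, and it does not prove a comparison with active learners. Its noise and stability assumptions differ from ours, so its theorems are not special cases of ours. Optimal rates for nonlinearly parameterized predictors are obtained in [7] under positive definite information and quadratic identifiability. The benefit of input design is quantified for linear systems in [8], [9].

Finiteness arguments for analytic and polynomial models underlie universal inputs [10], the $2r+1$ experiments theorem [11], and identification from finitely many moments [12]. Wieck-Sosa and Shalizi [13] identify noisy dynamic models by matching Fourier features, and our estimator is of that type. These works show which parameters can be distinguished, but do not bound the information available to a feedback policy.

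Using ideals and resolution of singularities to obtain uniform inequalities is familiar from [14], [15]. For two-state hidden Markov models without inputs, [16] compares the divergence of long trajectories with a distance between three-step marginals. Bounds on derivatives of hidden Markov likelihoods appear in [17], and our forgetting estimate uses a coupling in the spirit of [18]. The notion of one experiment simulating another is Le Cam's [19].

**Outline.** Section II states the model and assumptions. Section III gives the main results, and Section IV proves them. Section V treats full observation, and Section VI gives converses. Supporting proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density. The norm $\|F\|_{k,K}$ is the supremum over $K$ of the derivatives of $F$ of orders $0,\dots,k$. For $\alpha>1$, the Rényi divergence is
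$$D_\alpha(Q\|P)=\frac1{\alpha-1}\log\mathbb E_P\Big(\frac{dQ}{dP}\Big)^\alpha .$$
It dominates the Kullback–Leibler divergence. By Hölder's inequality, every event $E$ satisfies
$$Q(E)\le\big(e^{D_\alpha(Q\|P)}P(E)\big)^{1-1/\alpha}.\tag{1}$$
Constants $c,C>0$ may change between lines. They may depend on the model family, the exploration distribution and $\alpha$. They never depend on the true parameter, the policy, the task or the horizons.

## II. Problem Formulation and Preliminaries

Consider the system
$$x_{t+1}=f(\theta,x_t,u_t,w_t),\qquad y_t=h(\theta,x_t)+v_t,\tag{2}$$
where $f$ and $h$ are known, and only $u_t$ and $y_t$ are observed. The unknown parameter $\theta$ lies in a compact subset $\Theta$ of an open set $\Theta_0\subset\mathbb R^d$. The state set $\mathcal X$ is bounded, open and convex. The input set $\mathcal U$ is open and connected, and contains $0$.

Before the experiment, the plant is in steady state with $u_t=0$ for all $t<0$. If there is no process noise and the origin is an equilibrium, this means $x_0=0$.

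A *policy* $\pi$ chooses $u_t\in\mathcal U$, possibly at random, from $y_0,\dots,y_t$ and $u_0,\dots,u_{t-1}$. It need only be measurable. Let $P_\theta^{\pi,T}$ be the law of the record $(y_t,u_t)_{0\le t<T}$. An *active learner* runs any policy and computes an answer from the record. A *non-active learner* must use
$$u_t=\eta_t,\qquad \eta_t\ \text{i.i.d. with law }\mu\text{ on }\mathcal U.\tag{3}$$
A *task* specifies, for each $\theta$, a measurable set of acceptable answers. Examples are estimating a quantity, detecting a fault, and returning a near-optimal controller.

### Conditions and Assumptions

**Condition on the dynamics.** We use the standard scale of classes between analytic and smooth functions.

**Definition 1 (Denjoy–Carleman Class [20]).** Let $(M_k)$ be a log-convex sequence with $M_0=M_1=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A function is *of class $C_M$* on an open set if, for some $A$,
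$$\|D^kF\|\le A^{k+1}k!\,M_k\qquad\text{on that set, for all }k\ge0.$$
The class is *quasianalytic* if $\sum_{k\ge1}M_{k-1}/(kM_k)=\infty$.

The choice $M_k\equiv1$ gives real-analytic functions. By the Denjoy–Carleman theorem, quasianalyticity means that no nonzero member of the class on a connected set vanishes to infinite order at a point.

**Assumption 1 (Regularity).** The map $f$ is measurable. The maps $f(\cdot,\cdot,\cdot,w)$ and $h$ are of class $C_M$ on $\Theta_0\times\mathcal X\times\mathcal U$ and $\Theta_0\times\mathcal X$, with a constant independent of $w$.

**Condition on noise distributions.** The process noise may be discrete, degenerate or absent.

**Assumption 2 (Noise).** The sequences $(w_t)$, $(v_t)$ and $(\eta_t)$ are independent of each other. The $w_t$ are i.i.d. with a known law, and the $v_t$ are i.i.d. standard Gaussian.

**Definition 2 (Determining Distribution).** The law $\mu$ is *determining* if zero is the only function of class $C_M$ on $\mathcal U$ that vanishes on $\operatorname{supp}\mu$.

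In a quasianalytic class, every semi-continuous law in the sense of [6] is determining. Such a law is not carried by a Lebesgue null set. On the other hand, each zero of a nonzero $F$ lies in one of the countably many hypersurfaces $\{\partial^\beta F=0,\ \nabla\partial^\beta F\ne0\}$, so the zero set is null. In particular, $\mu$ may be uniform on an arbitrarily small ball.

**Assumption on stability.** We require that the plant forget its state exponentially fast.

**Assumption 3 (Incremental Stability).** The map $f$ takes values in $\mathcal X$. There are $\kappa\ge1$ and $\rho\in(0,1)$ such that any two trajectories with the same $\theta\in\Theta_0$, inputs and process noise satisfy $|x_t-x_t'|\le\kappa\rho^{t-s}|x_s-x_s'|$ for $t\ge s$.

**Example 1 (Recurrent Network).** Let $x_{t+1}=\tanh(W_1x_t+W_2u_t+W_3w_t)$ and $y_t=W_4x_t+v_t$, with bounded inputs and process noise. All four matrices are unknown and range over a compact set on which $\|W_1\|<1$. Redundant and disconnected neurons are allowed.

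**Example 2 (Stable Equilibrium).** Suppose $f,h$ are analytic, $f(\theta,0,0,0)=0$, and $\partial_xf(\theta,0,0,0)$ is Schur stable on $\Theta$. Let $P(\theta)$ solve the corresponding Lyapunov equation. In the coordinates $P(\theta)^{1/2}x$, the dynamics contract a small ball. Assumptions 1 and 3 then hold for small enough input and disturbance sets.

## III. Theoretical Results

Throughout Sections III and IV, Assumptions 1–3 hold, $C_M$ is quasianalytic, and $\mu$ is determining.

### A. An Information Inequality for All Policies

For $n\ge1$ and rational vectors $a_s,b_s$, consider the statistic
$$\Big(n+\sum_{s=0}^{n-1}|b_s|\Big)^{-1}\cos\Big(\sum_{s=0}^{n-1}\big(a_s^\top u_{t-s}+b_s^\top y_{t-s}\big)\Big),\tag{4}$$
together with its sine counterpart. Enumerate these statistics as $g_1,g_2,\dots$. Let $G_j(\theta)$ be the mean of $g_j$ in the stationary process obtained by using (3) at all times $t\in\mathbb Z$. Define
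$$\Delta_m(\theta,\theta')^2=\sum_{j=1}^m\big(G_j(\theta)-G_j(\theta')\big)^2.$$

**Theorem 1 (Information Inequality).** There is a finite $m$ with the following property. For every $\alpha>1$ there is $C_\alpha$ such that, for all $\theta,\theta'\in\Theta$, all policies $\pi$ and all $T\ge1$,
$$D_\alpha\big(P_{\theta'}^{\pi,T}\,\big\|\,P_\theta^{\pi,T}\big)\le C_\alpha\,T\,\Delta_m(\theta,\theta')^2.\tag{5}$$

The proof is given in Section IV-A. From now on, $\Delta=\Delta_m$.

Two features of (5) matter. Firstly, it holds near singular parameters, where $\Delta$ can be of arbitrarily high order in $|\theta-\theta'|$. Secondly, it is linear in $T$, even though the state is hidden and the policy has unlimited memory.

### B. Convergence Rate of Moment Matching

Run (3) for $N$ steps. Let $\hat G_j$ be the average of $g_j$ over $0\le t<N$, with zeros in place of data at negative times. Choose a measurable minimizer
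$$\hat\theta_N\in\arg\min_{\theta'\in\Theta}\sum_{j\ge1}2^{-j}\,|G_j(\theta')-\hat G_j|.\tag{6}$$
This estimator does not require knowledge of $m$.

**Theorem 2 (Convergence Rate).** For all $\theta\in\Theta$ and $N\ge1$,
$$\mathbb E_\theta\exp\big(cN\Delta(\hat\theta_N,\theta)^2\big)\le2.\tag{7}$$
Consequently, with probability at least $1-\delta$, simultaneously for all $\pi$ and $T$,
$$D_\alpha\big(P_{\hat\theta_N}^{\pi,T}\,\big\|\,P_\theta^{\pi,T}\big)\le\frac{CT\log(2/\delta)}N .$$

### C. Simulation of Active Exploration

Given a policy $\pi$, a non-active learner can compute $\hat\theta_N$ and then run $\pi$ for $T$ steps on a computer model with that parameter. Let $Q_{\theta,N}^{\pi,T}=\mathbb E_\theta P_{\hat\theta_N}^{\pi,T}$ be the law of this synthetic record.

**Theorem 3 (Simulation).** For every $\alpha>1$ there is $C$ such that, for all $\theta\in\Theta$, all policies $\pi$, all $T\ge1$ and all $N\ge CT$,
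$$D_\alpha\big(Q_{\theta,N}^{\pi,T}\,\big\|\,P_\theta^{\pi,T}\big)\le\frac{CT}N.$$
In particular, the synthetic and real records are within total variation distance $\sqrt{CT/N}$.

**Corollary 1 (Arbitrary Tasks).** For every $\alpha>1$ there is $C$ such that each active learner using $T$ samples has a non-active counterpart using $\lceil CT\rceil$ samples, with the following guarantee. For every task and every $\theta$, if the first learner fails with probability $\delta$, then the second fails with probability at most $(2\delta)^{1-1/\alpha}$.

For estimation, no confidence needs to be lost. Let $\psi$ be any map from $\Theta$ to a metric space, and put
$$\omega(r)=\sup\{\operatorname{dist}(\psi(\theta),\psi(\theta')):\ \theta,\theta'\in\Theta,\ \Delta(\theta,\theta')\le r\}.$$

**Corollary 2 (Minimax Rates).** There are $c,C$, independent of $\psi$, such that the following hold for $0<\delta\le1/3$.

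1. Suppose an active learner with $T$ samples has error at most $\varepsilon$ with probability at least $1-\delta$, for every $\theta$. Then $\varepsilon\ge\frac12\,\omega\big(c\sqrt{\log(2/\delta)/T}\big)$.
2. With probability at least $1-\delta$, the error of $\psi(\hat\theta_N)$ is at most $\omega\big(C\sqrt{\log(2/\delta)/N}\big)$.
3. Suppose the system is analytic, $\Theta$ is a box, and $\psi$ is real-analytic near $\Theta$ and nonconstant on it. For fixed $\delta$, the active and non-active minimax errors are both of exact order $T^{-\gamma/2}$, with the same rational $\gamma\ge0$.

As in [6], the constants are not explicit. They can be large. Take $x^1_{t+1}=u_t$, $x^{i+1}_{t+1}=u_tx^i_t$ and $y_t=\theta x^n_t+v_t$, with $\mu$ uniform on $\mathcal U=(-1,1)$. The Fisher information per step is $3^{-n}$ under (3), and close to $1$ for inputs near $1$. Input design can therefore be very valuable, but its advantage stays bounded as the task becomes harder.

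## IV. Main Proofs

### A. Proof of Theorem 1

The proof has five steps. We show that the log-density of the next output is Lipschitz with respect to $\Delta$, with a constant controlled by finitely many of its $\theta$-derivatives. We then bound those derivatives uniformly in time.

**Step 1: Preparation.** By Assumption 3, two-sided sequences $u,w$ determine a unique state trajectory in $\mathcal X$. Write $z_t(\theta;u,w)=h(\theta,x_t)$ for the noise-free output. The next three lemmas are proved in the Appendix.

**Lemma 1 (Regularity).** As a function of $\theta$ and any finite set of inputs, $z_t$ is of class $C_M$. The constant does not depend on $t$, $w$ or the other inputs.

**Lemma 2 (Finiteness).** Let $\mathcal F$ be any family of real functions that are locally of class $C_M$ on an open set $O$, and let $K\subset O$ be compact. There are finitely many $F_i\in\mathcal F$ such that each $F\in\mathcal F$ satisfies $|F|\le C_F\sum_i|F_i|$ on $K$, for some $C_F$.

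**Lemma 3 (Division).** Let $g:O\to\mathbb R^m$ be locally of class $C_M$, and let $K\subset O$ be compact. There are $k\ge1$, $C$ and a compact $K'\subset O$ with the following property. If $F\in C^\infty(O)$ is bounded by a multiple of $|g|$ on each compact set, then $|F|\le C\|F\|_{k,K'}|g|$ on $K$.

Choose an open $\Theta_1\supset\Theta$ with compact closure in $\Theta_0$. By Lemma 1, each $G_j$ is of class $C_M$. Apply Lemma 2 to the functions $G_j(\theta)-G_j(\theta')$ on $\overline{\Theta_1}\times\overline{\Theta_1}$, and let $m$ be the largest index selected. Define the linear space
$$\mathcal V=\big\{F\in C^\infty(\Theta_1):\ |F(\theta)-F(\theta')|=O(\Delta(\theta,\theta'))\text{ on each compact subset of }\Theta_1^2\big\}.$$
It contains the constants, every $G_j$, and the logarithms of its positive elements.

Apply Lemma 3 on $\Theta_1^2$ with $g=(G_j(\theta)-G_j(\theta'))_{j\le m}$. Its conclusion passes to limits, so $\mathcal V$ is closed in $C^\infty(\Theta_1)$. It also gives a fixed $k$ such that
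$$|F(\theta)-F(\theta')|\le C\|F\|_{k,\Theta_1}\,\Delta(\theta,\theta')\qquad(F\in\mathcal V,\ \theta,\theta'\in\Theta).\tag{8}$$

We will also use the standard interpolation inequality
$$\|F\|_{j,\Theta_1}\le C_j\|F\|_{0,\Theta_0}^{1/2}\,\|F\|_{2j,\Theta_0}^{1/2}.\tag{9}$$

**Step 2: Every likelihood belongs to $\mathcal V$.** Fix inputs with $u_s=0$ for $s<0$, and outputs $y=(y_0,\dots,y_t)$. Put
$$Z_t(\theta)=\mathbb E_w\prod_{s=0}^t\varphi\big(y_s-z_s(\theta;u,w)\big),\qquad Z_{-1}=1.$$
We claim that $Z_t\in\mathcal V$. By the Hahn–Banach theorem, it suffices to show that $\Lambda Z_t=0$ for every continuous linear functional $\Lambda$ on $C^\infty(\Theta_1)$ that annihilates $\mathcal V$. Such a $\Lambda$ is a compactly supported distribution of finite order.

For $\bar u=(u_{-n},\dots,u_{t-1})\in\mathcal U^{n+t}$, define $p_n(\theta;\bar u,y)$ like $Z_t$, but average also over i.i.d. inputs with law $\mu$ at times before $-n$. This is the conditional density of $y$ given $\bar u$ in the stationary non-active process. Set
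$$H(\bar u,y)=\Lambda\,p_n(\cdot\,;\bar u,y).$$
By Lemma 1, each $\theta$-derivative of $p_n$ is continuous and $O(e^{-|y|^2/4})$. The same therefore holds for $H$, and $\Lambda$ commutes with integration over $(\bar u,y)$. Moreover, $H(\cdot,y)$ is of class $C_M$, because the class is closed under differentiation.

Consider the finite signed measure $H(\bar u,y)\,\mu^{\otimes(n+t)}(d\bar u)\,dy$. At a rational frequency, the real and imaginary parts of its Fourier transform are multiples of numbers $\Lambda G_j$, so they vanish. By continuity the transform is zero, and hence so is the measure. Thus $H=0$ whenever $\bar u\in(\operatorname{supp}\mu)^{n+t}$. Applying Definition 2 to one input at a time gives $H\equiv0$.

Now take $u_{-n}=\dots=u_{-1}=0$ and let $n\to\infty$. By Assumption 3, $p_n\to Z_t$ uniformly on $\Theta_0$. By Lemma 1 and (9), the convergence holds in $C^\infty(\Theta_1)$. Hence $\Lambda Z_t=0$, which proves the claim.

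The joint law of the process noise and the record factors into the law of $w$, the Gaussian output densities and the policy kernels. The kernels depend on neither $\theta$ nor $w$. So, under every policy, the conditional density of $y_t$ given the earlier inputs and outputs is $Z_t/Z_{t-1}$.

**Step 3: The predictor forgets old outputs.** Keep the record fixed. Put $Y_s=1+|y_s|$ and $\ell_s=\exp(y_s^\top z_s-|z_s|^2/2)$. For $0\le L\le t$, define
$$q_L(\theta)=\log\frac{\mathbb E_w\prod_{s=t-L}^{t}\ell_s}{\mathbb E_w\prod_{s=t-L}^{t-1}\ell_s},\qquad S_L=\sum_{s=t-L}^{t-1}Y_s.$$
Then $Z_t/Z_{t-1}=\varphi(y_t)e^{q_t}$, so $q_t\in\mathcal V$. Since $h$ is bounded,
$$|q_L|\le C_0Y_t.\tag{10}$$
Fix $\lambda\ge1$, to be chosen in Step 5. We claim that, with constants depending on $\lambda$,
$$L<t,\quad S_L\le2\lambda L\quad\Longrightarrow\quad\|q_{L+1}-q_L\|_{0,\Theta_0}\le e^{CY_t-cL}.\tag{11}$$

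Fix $\theta\in\Theta_0$. Start the system from $x_s=x$. Let $\Pi_{s,x}$ be the law of $(w_s,\dots,w_{t-1})$, reweighted by $\prod_{r=s}^{t-1}\ell_r$ and normalized. Put $\chi_s(x)=\int\ell_t\,d\Pi_{s,x}$. Independence of the $w_r$ gives
$$\chi_s(x)=\int\chi_r(x_r)\,d\Pi_{s,x}\qquad(s\le r\le t).\tag{12}$$
Let $o_s$ be the oscillation of $\chi_s$ on $\mathcal X$, and let $l_s$ be its Lipschitz constant. By (12), $o_s\le o_r$ for $s\le r$.

Conditioning on the noise before time $t-L$ shows that both $e^{q_L}$ and $e^{q_{L+1}}$ are averages of $\chi_{t-L}$. With (10), this gives
$$|q_{L+1}-q_L|\le e^{C_0Y_t}\,o_{t-L}.\tag{13}$$

Put $\Gamma_s=\sum_{r=s}^{t-1}\rho^{r-s}Y_r$. The sum of $\Gamma_s$ over $t-L\le s<t$ is at most $2\lambda L/(1-\rho)$. So at least $L/2$ of these times satisfy $\Gamma_s\le4\lambda/(1-\rho)$. Call them *good*.

By Assumption 3, $\sum_{r=s}^{t-1}\log\ell_r$ is $C\Gamma_s$-Lipschitz in $x_s$. Hence there is a constant $a>0$ such that, at good times,
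$$\Pi_{s,x'}\ge e^{-a|x-x'|}\,\Pi_{s,x}.$$
The two noise sequences can thus be coupled to agree with probability at least $e^{-a|x-x'|}$. By (12), for good $s$ and $s<r\le t$,
$$|\chi_s(x)-\chi_s(x')|\le\big(1-e^{-a|x-x'|}\big)o_r+\kappa\rho^{r-s}|x-x'|\,l_r.$$
With $d_{\mathcal X}=\operatorname{diam}\mathcal X$ and $\epsilon=e^{-ad_{\mathcal X}}$, this yields
$$o_s\le(1-\epsilon)o_r+\kappa\rho^{r-s}d_{\mathcal X}\,l_r,\qquad l_s\le a\,o_r+\kappa\rho^{r-s}l_r.$$
Let $E_s=o_s+\epsilon l_s/(2a)$. There is a constant integer $b$ such that $E_s\le(1-\epsilon/2)E_r$ whenever $s$ is good and $r-s\ge b$.

Count backward from $t$ and use every $b$-th good time. We obtain
$$o_{t-L}\le(1-\epsilon/2)^{\lfloor L/(2b)\rfloor}E_t.$$
Since $E_t\le e^{CY_t}$, inequality (13) proves (11).

**Step 4: Derivative bounds that are uniform in time.** By Lemma 1, each $\theta$-derivative of $\sum_{s=t-L}^t\log\ell_s$ is $O(S_L+Y_t)$. So the $j$-th derivative of either expectation in $q_L$, divided by that expectation, is $O((S_L+Y_t)^j)$. Differentiating the logarithms and using (10) gives
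$$\|q_L\|_{j,\Theta_0}\le C_j(S_L+Y_t)^j\qquad(j\ge1).\tag{14}$$

To keep track of recent large outputs, define
$$B_0=0,\qquad B_{s+1}=\max(0,\ B_s+Y_s-\lambda).$$
Then $S_L\le B_t+\lambda L$ for all $L\le t$. Write $q_t=q_0+\sum_{L<t}(q_{L+1}-q_L)$ and split the sum.

- At most $B_t+1$ terms have $L<B_t$. By (14), each of them, and also $q_0$, has norm $\|\cdot\|_{k,\Theta_1}$ at most $C(B_t+Y_t)^k$.
- If $L\ge B_t$, then $S_L\le2\lambda L$. By (9), (11) and (14), the term has norm at most $Ce^{CY_t-cL/2}(L+Y_t)^k$. These bounds sum to at most $e^{CY_t}$.

Therefore $\|q_t\|_{k,\Theta_1}\le e^{CY_t}(1+B_t)^{k+1}$. Since $q_t\in\mathcal V$, (8) gives
$$|q_t(\theta')-q_t(\theta)|\le e^{CY_t}(1+B_t)^{k+1}\,\Delta(\theta,\theta')\qquad(\theta,\theta'\in\Theta).\tag{15}$$
This holds for every record, so it applies under every policy.

**Step 5: Conclusion.** Work under $P_\theta^{\pi,T}$, and abbreviate $\Delta=\Delta(\theta,\theta')$. Let $\mathbb E_t$ denote expectation given the inputs and outputs before time $t$. Let $R_t=e^{q_t(\theta')-q_t(\theta)}$ be the ratio of the predictive densities at time $t$. Then $\mathbb E_tR_t=1$, and the likelihood ratio of the record is $\prod_{t<T}R_t$.

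Conditionally on the past, $y_t$ is a mixture of unit Gaussians with bounded means. So every exponential moment of $Y_t$ is uniformly bounded. In particular,
$$\mathbb E_te^{(2\alpha C_0+1)Y_t}\le K_1$$
for some $K_1\ge2$ that does not depend on $\lambda$. Choose $\lambda=\log(2K_1)$. From (10) and $e^{B_{t+1}}\le1+e^{B_t+Y_t-\lambda}$, we get
$$\mathbb E_t\big[R_t^\alpha e^{B_{t+1}}\big]\le K_1+\tfrac12e^{B_t}.\tag{16}$$

Taylor's theorem gives $e^{\alpha s}\le1+\alpha(e^s-1)+\frac12\alpha^2s^2e^{\alpha|s|}$ for real $s$. Take $s=\log R_t$. Bound $s^2$ by (15) and the last exponential by (10). For some constant $K_2$,
$$\mathbb E_tR_t^\alpha\le1+K_2\Delta^2e^{B_t}.\tag{17}$$

Set $J_t=1+2K_2\Delta^2e^{B_t}\ge1$. By (16) and (17),
$$\mathbb E_t[R_t^\alpha J_{t+1}]\le J_t+2K_1K_2\Delta^2\le(1+2K_1K_2\Delta^2)J_t.$$
Iterating,
$$\mathbb E\prod_{t<T}R_t^\alpha\le(1+2K_2\Delta^2)(1+2K_1K_2\Delta^2)^T\le e^{CT\Delta^2}.$$
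This is (5). ∎

### B. Proof of Theorem 2

The sum $N\hat G_j$ is a function of $N+1$ independent variables: the past noise $(w_s)_{s<0}$ and the triples $(\eta_s,w_s,v_s)$ for $0\le s<N$.

Changing the triple at time $s$ alters $(u_s,y_s)$, which enters at most $n$ windows. It alters each later output $y_r$ by at most $C\rho^{r-s}$. By the normalization in (4), $N\hat G_j$ changes by at most
$$\frac{2n+C\sum_s|b_s|}{n+\sum_s|b_s|},$$
which is bounded uniformly in $j$. The same holds for a change of the past noise. Coupling with the stationary process in the same way gives $|\mathbb E\hat G_j-G_j(\theta)|\le C/N$.

Let $\|X\|_{\rm sg}=\inf\{r>0:\mathbb Ee^{X^2/r^2}\le2\}$, which is a norm. McDiarmid's inequality gives $\|\hat G_j-G_j(\theta)\|_{\rm sg}\le C/\sqrt N$, uniformly in $j$ and $\theta$. By (6),
$$\Delta(\hat\theta_N,\theta)\le2^{m+1}\sum_j2^{-j}|\hat G_j-G_j(\theta)|.$$
The triangle inequality for $\|\cdot\|_{\rm sg}$ proves (7). Markov's inequality and Theorem 1 give the second assertion. ∎

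### C. Proofs of Theorem 3 and the Corollaries

Let $c$ be the constant in (7). Put $\tau=(\alpha-1)C_\alpha T/(cN)$ and suppose $\tau\le1$. By convexity, (5), and Jensen's inequality applied to (7),
$$e^{(\alpha-1)D_\alpha(Q_{\theta,N}^{\pi,T}\|P_\theta^{\pi,T})}\le\mathbb E_\theta\,e^{(\alpha-1)C_\alpha T\Delta(\hat\theta_N,\theta)^2}\le2^\tau.$$
Together with Pinsker's inequality, this proves Theorem 3.

For Corollary 1, take $N/T$ large enough that the divergence is at most $\log2$. Apply the active learner's decision rule to the synthetic record, and use (1).

For part 1 of Corollary 2, suppose $\operatorname{dist}(\psi(\theta),\psi(\theta'))>2\varepsilon$. The answer lies within $\varepsilon$ of $\psi(\theta')$ with probability at least $1-\delta$ under $\theta'$, and at most $\delta$ under $\theta$. By (1) and (5) with $\alpha=2$,
$$C_2T\Delta(\theta,\theta')^2\ge\log\frac{(1-\delta)^2}\delta>\frac17\log\frac2\delta.$$
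Part 1 is the contrapositive. Part 2 follows from (7).

In part 3, $\omega$ is bounded, subanalytic and positive for $r>0$. Such a function has a Puiseux expansion at $0$ [21]. So $\omega(r)\sim c\,r^\gamma$ with $\gamma\ge0$ rational, and parts 1 and 2 give the claim. ∎

## V. Fully Observed Systems without Contraction

When the state is measured, no forgetting estimate is needed. Consider
$$x_{t+1}=A_0x_t+f(\theta,x_t,u_t)+v_t,\qquad x_0=0.\tag{18}$$
Here $A_0$ is a known Schur stable matrix, the $v_t$ are i.i.d. standard Gaussian, and each sample is one observed transition. This includes LPN systems with trigonometric features. The noise-free dynamics may be multistable or chaotic.

**Theorem 4 (Full Observation).** Let $f$ be of a quasianalytic class $C_M$ on $\Theta_0\times\mathbb R^{n_x}\times\mathcal U$, and let $\mu$ be determining. Then (5) and (7) hold for (18) with a suitable pseudometric $\Delta$ and non-active estimator. Hence so do Theorem 3 and Corollaries 1 and 2.

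*Proof.* Write $\xi=(x,u)$ and $\tilde f(\xi)=f(\theta,\xi)-f(\theta',\xi)$. Apply Lemma 2 to the components of $\tilde f(\xi)$, viewed as functions of $(\theta,\theta')$ and indexed by $\xi\in\mathbb R^{n_x}\times\operatorname{supp}\mu$. This selects points $\xi^1,\dots,\xi^m$. Put $\Delta=\max_i|\tilde f(\xi^i)|$ and define $\mathcal V$ as in Step 1.

If $\Lambda$ annihilates $\mathcal V$, then $u\mapsto\Lambda f(\cdot,x,u)$ is of class $C_M$ and vanishes on $\operatorname{supp}\mu$. It therefore vanishes identically. So the components of every $f(\cdot,\xi)$ lie in $\mathcal V$, and (8) gives $\sup_\xi|\tilde f(\xi)|\le C\Delta$. The one-step likelihood ratio has conditional $\alpha$-th moment $\exp(\alpha(\alpha-1)|\tilde f(\xi_t)|^2/2)$. Iterating proves (5).

Next apply (8) to $f(\cdot,\xi)-f(\cdot,\xi^i)$, whose norm is $O(|\xi-\xi^i|)$. We obtain balls $O_i$ centered at $\xi^i$ such that, for all $\theta,\theta'\in\Theta$,
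$$|\tilde f(\xi)-\tilde f(\xi^i)|\le\Delta/2\qquad(\xi\in O_i).\tag{19}$$
Let $e_i(\theta')$ be the average of $x_{t+1}-A_0x_t-f(\theta',\xi_t)$ over the times $t<N$ with $\xi_t\in O_i$, or zero if there are none. Let $\hat\theta_N$ minimize $\max_i|e_i|$ over $\Theta$. If every ball is visited, (19) gives
$$\tfrac12\Delta(\hat\theta_N,\theta)\le\max_i|e_i(\hat\theta_N)-e_i(\theta)|\le2\max_i|e_i(\theta)|.$$

Since $f$ is bounded, $\sum_{t<N}|x_t|^2\le C(N+\sum_{t<N}|v_t|^2)$. So, outside an event of probability $e^{-cN}$, at least half of the states lie in a fixed ball. From that ball, the next pair $\xi_{t+1}$ enters $O_i$ with conditional probability at least some $p>0$. By Azuma's inequality, each $O_i$ receives at least $pN/4$ visits, except with probability $Ce^{-cN}$.

Finally, $\sum_{t<N}\mathbf 1\{\xi_t\in O_i\}v_t$ is sub-Gaussian with variance proxy $N$. Hence
$$\mathbb P\big(\Delta(\hat\theta_N,\theta)>r\big)\le Ce^{-cNr^2}+Ce^{-cN}.$$
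Since $\Delta$ is bounded, (7) follows. The arguments of Section IV-C then apply unchanged. ∎

## VI. More Discussions on Assumptions

### A. More Discussions on the Quasianalytic Condition

Call $\mu$ *competitive* for a system if there is a constant $C$ with the following property. Whenever an active learner solves a task with $T$ samples and worst-case failure probability at most $1/10$, some non-active learner solves it with $\lceil CT\rceil$ samples and worst-case failure probability at most $1/5$.

**Theorem 5 (Exact Threshold).** Fix $M$, $\mathcal U$ and $\mu$. Then $\mu$ is competitive for every system satisfying Assumptions 1–3 if and only if $C_M$ is quasianalytic and $\mu$ is determining. If $C_M$ is not quasianalytic, there is one system on which active learners beat all open-loop designs by an unbounded factor, even designs tailored to the task.

The smooth counterexample in [6] uses a region that random inputs do not reach. The one below also defeats inputs with full support.

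*Proof.* Sufficiency is Theorem 3. For necessity, take $\Theta=[0,1]$, $\Theta_0=(-1,2)$, $\mathcal X=(-2,2)$, and systems
$$x_{t+1}=F(\theta,u_t),\qquad y_t=x_t+v_t,$$
with $|F|<2$. These satisfy Assumption 3.

*Suppose $\mu$ is not determining.* Take $F=\theta F_0(u)$, where $F_0\not\equiv0$ is of class $C_M$, vanishes on $\operatorname{supp}\mu$, and has $|F_0|\le1$. An active learner can distinguish $\theta=0$ from $\theta=1/10$. Under (3), only $y_0$ is informative, so the two laws stay within total variation distance $1/10$ for every $N$.

*Suppose $C_M$ is not quasianalytic.* We first construct narrow bumps. By [22, Theorem 1.3.5], for any summable $r_0\ge r_1\ge\dots>0$ there is a smooth probability density supported in $[0,\sum r_k]$ whose $k$-th derivative is bounded by $2^k/(r_0\cdots r_k)$. Take
$$r_0=\varepsilon,\qquad r_k=\min\big(\varepsilon,\ M_{k-1}/(kM_k)\big).$$
Then $\sum r_k\to0$ as $\varepsilon\to0$, and $1/(r_0\cdots r_k)\le C_\varepsilon k!M_k$. So every interval $I$ supports a nonnegative bump of height one with derivatives bounded by $C_I2^kk!M_k$.

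Choose such bumps $c_1,c_2,\dots$ in the first input coordinate, with disjoint supports and with $c_l(u^l)=1$ at points $u^l\in\mathcal U$. Choose bumps $b_{n,i}$ in $\theta$, for $n\ge2$ and $1\le i\le n$, with disjoint supports and peaks $\theta_{n,i}\in\Theta$. Set
$$F(\theta,u)=\sum_{n\ge2}a_n\sum_{i=1}^nb_{n,i}(\theta)\sum_{l\le i}c_l(u).$$
If $a_n>0$ decreases fast enough, then $|F|\le1$ and $F$ is of class $C_M$. Task $n$ is to return $i$ when $\theta=\theta_{n,i}$. For other parameters, every answer is acceptable.

We have $F(\theta_{n,i},u^l)=a_n\mathbf 1\{l\le i\}$. Binary search, with each query repeated $\lceil8a_n^{-2}\log(10n)\rceil$ times, fails with probability at most $1/10$. It uses $T=O(a_n^{-2}\log^2n)$ samples.

Now take any deterministic or random open-loop input of length $N$. The Kullback–Leibler divergence between $\theta_{n,i-1}$ and $\theta_{n,i}$ is at most $\frac12a_n^2\sum_{t=0}^{N-1}\mathbb E\,c_i(u_{t-1})^2$. Since $\sum_ic_i^2\le1$, one of these divergences is at most $Na_n^2/(2(n-1))$.

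Failure probability $1/5$ requires total variation distance at least $3/5$ between the two laws. Pinsker's inequality then forces $N\ge(n-1)a_n^{-2}$. Thus $N/T\ge cn/\log^2n$, which is unbounded. ∎

### B. More Discussions on Stability and Sensor Noise

Assumption 3 cannot be replaced by bounded states together with local input-to-state stability. Consider
$$x_{t+1}=x_t\sin^2u_t+w_t\cos^2u_t,\qquad y_t=\theta x_t+v_t,$$
where $\theta\in[0,1]$, the $w_t$ are fair signs, and $\mu$ is uniform on $(-1,1)$. Theorem 1 applies with $\mathcal U=(-1,1)$. By symmetry each $G_j$ is even, so $\Delta(\theta,0)=O(\theta^2)$. The non-active minimax error is therefore at least of order $N^{-1/4}$. If the input $\pi/2$ is also allowed, it freezes the state at $x_0=\pm1$. The absolute value of the mean output then estimates $\theta$ at rate $T^{-1/2}$.

Sensor noise cannot be dropped either. Let $y_t=x_t$ and $x_{t+1}=(\theta-u_t)w_t$, with $\theta\in[1/4,1/2]$, $w_t$ uniform on $[1,2]$, and the same $\mu$. Bisection achieves error $\varepsilon$ with $O(\log(1/\varepsilon))$ samples. Under (3), parameters at distance $\varepsilon$ give one-sample laws within total variation distance
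$$C\,\mathbb E\min\big(1,\ \varepsilon/|\theta-\eta|\big)=O\big(\varepsilon\log(1/\varepsilon)\big).$$
A non-active learner thus needs at least $c/(\varepsilon\log(1/\varepsilon))$ samples.

## VII. Conclusion

For stable quasianalytic systems with Gaussian sensor noise, random inputs can simulate any adaptive experiment at a constant-factor cost in samples. Among Denjoy–Carleman classes, quasianalyticity is exactly the condition for this to hold. Remaining questions include 1) bounding the factor for structured model classes, 2) computing an estimator such as (6) efficiently, and 3) treating unstable plants that are stabilized through the measured output.

## Appendix

### A. Proof of Lemma 1

We use the majorant method, as in [20, Section 4]. The shifted sequence $(M_{k+1})_{k\ge0}$ is log-convex and starts at $1$. Hence
$$M_jM_{k_1}\cdots M_{k_j}\le M_k\qquad(k_1+\dots+k_j=k,\ k_i\ge1).\tag{20}$$
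With Faà di Bruno's formula, (20) shows that compositions preserve $C_M$, with a constant that depends only on the constants of the two maps.

Start the system from a fixed point of $\mathcal X$ at time $-n$. Give product spaces the maximum of the Euclidean norms of their blocks. Put $\zeta_t=(\theta,x_t,u_t)$, and differentiate with respect to $\theta$ and the chosen inputs. Then
$$D^kx_{t+1}=\partial_xf(\zeta_t,w_t)\,D^kx_t+\mathcal R_{t,k}.$$
Here $\|\mathcal R_{t,1}\|\le A^2$, and for $k\ge2$,
$$\frac{\|\mathcal R_{t,k}\|}{k!}\le\sum_{j=2}^kA^{j+1}M_j\sum_{k_1+\dots+k_j=k}\ \prod_i\frac{\|D^{k_i}\zeta_t\|}{k_i!}.$$
By Assumption 3, a product of $j$ consecutive Jacobians $\partial_xf$ has norm at most $\kappa\rho^j$. Put $\bar\kappa=\kappa/(1-\rho)$. Induction on $k$ and (20) give $\|D^k\zeta_t\|\le b_kk!M_k$, where
$$b_1=\max(1,\bar\kappa A^2),\qquad b_k=\bar\kappa\sum_{j=2}^kA^{j+1}\sum_{k_1+\dots+k_j=k}b_{k_1}\cdots b_{k_j}.$$
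The series $b(s)=\sum_{k\ge1}b_ks^k$ is the formal solution of
$$b=b_1s+\bar\kappa A\,\frac{(Ab)^2}{1-Ab}.$$
It converges near $0$ by the analytic implicit function theorem, so $b_k\le C^k$.

These bounds do not depend on $n$, and $x_t$ converges uniformly as $n\to\infty$. By the Arzelà–Ascoli theorem, the limit is smooth and satisfies the same bounds. Composing with $h$ completes the proof. ∎

### B. Proofs of Lemmas 2 and 3

Both lemmas rest on the following form of resolution of singularities. Write $I^d=[-1,1]^d$.

**Proposition 1 (Bierstone–Milman [20, Theorem 5.9]).** Let $F\not\equiv0$ be locally of a quasianalytic class $C_M$ on a connected open set $O\subset\mathbb R^d$, and let $K\subset O$ be compact. There are finitely many $C_M$ maps $\sigma$, from neighborhoods of $I^d$ into $O$, such that the sets $\sigma(I^d)$ cover $K$ and
$$F\circ\sigma(s)=s^\beta e(s)$$
for a multi-index $\beta$ and a smooth function $e$ with no zero on $I^d$.

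This form follows by covering the compact preimage of $K$ with coordinate cubes.

In the analytic case, Lemma 2 follows from Noetherianity. That property can fail in quasianalytic classes [23]. The lemma is closely related to the resolution of ideals that are not finitely generated [24], and Lemma 3 is in the spirit of the division results of [20, Section 6]. We give direct proofs.

*Proof of Lemma 2.* We prove a statement $(d,r)$ for families of $\mathbb R^r$-valued functions of $d$ variables: there are finitely many members $F_i$ such that every member $F$ satisfies
$$|\xi^\top F(x)|\le C_F\sum_i|\xi^\top F_i(x)|\qquad(x\in K,\ \xi\in\mathbb R^r).\tag{21}$$
For $d=0$ this is linear algebra. By compactness, we may assume that $O$ is an open ball and $K$ a closed ball. We may also assume that some member $F_0$ is not identically zero.

*The statements $(d-1,r)$ for all $r$ imply $(d,1)$.* Apply Proposition 1 to $F_0$, and pull the family back by each $\sigma$. We may thus assume $K=I^d$ and $F_0=s^\beta e$. Let $k=|\beta|$. If $k=0$, then $F_0$ alone suffices.

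Otherwise, consider the part of the cube where $|s_j|$ is the smallest coordinate. There,
$$|s_j|^k\le|s^\beta|\le C|F_0|.$$
Let $\tilde F$ be the vector of the first $k$ Taylor coefficients of $F$ in $s_j$ at $s_j=0$. It is locally of class $C_M$ in the other $d-1$ variables. With $\xi=(1,s_j,\dots,s_j^{k-1})$, we have
$$F=\xi^\top\tilde F+O_F(|s_j|^k).$$
Apply $(d-1,k)$ to the family of vectors $\tilde F$. This gives finitely many $F_i$ with $|F|\le C_F(\sum_i|F_i|+|F_0|)$ on this part of the cube. Take the union of these finite sets over $j$ and $\sigma$.

*The statement $(d,1)$ implies $(d,r)$.* Let $q$ be the largest dimension, over $x\in O$, of the span of the vectors $F(x)$. Apply $(d,1)$ to all $q\times q$ minors of matrices whose columns are members of the family. This selects finitely many minors. Let the $F_i$ be the members that appear in them.

Some minor is not identically zero, and by quasianalyticity it is nonzero on a dense subset of $K$. At a point $x$ of that subset, the selected minor of largest absolute value is nonzero too. By maximality of $q$, its columns span every $F(x)$.

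Cramer's rule expresses $F(x)$ in these columns. Each coefficient is a minor involving $F$ and $q-1$ of the $F_i$, divided by the largest selected minor. For a given $F$ there are finitely many possible numerators, so the coefficients are bounded independently of $x$. This proves (21) on a dense subset of $K$, and hence on $K$ by continuity. ∎

*Proof of Lemma 3.* Work on one component of $O$ at a time. If $g\equiv0$ there, then $F\equiv0$ there as well. Otherwise apply Proposition 1 to $|g|^2$. Since $|g|^2\ge0$, the exponents are even. So $|g\circ\sigma|$ is comparable to $|s^\nu|$ on $I^d$, for some multi-index $\nu$.

Put $H=F\circ\sigma$. By hypothesis, $|H|\le C_F|s^\nu|$. Hence $\partial_j^lH=0$ on $\{s_j=0\}$ for $l<\nu_j$. These identities persist under differentiation in the other variables. Taylor's theorem, applied to one variable at a time, gives
$$|H(s)|\le|s^\nu|\sup_{I^d}|\partial^\nu H|\le C\,\|F\|_{|\nu|,\sigma(I^d)}\,|g(\sigma(s))|.$$
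Let $K'$ be the union of the finitely many sets $\sigma(I^d)$, and let $k\ge1$ bound the corresponding $|\nu|$. ∎
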